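\documentclass[12pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Tight Complexity Bounds for Solving $Ax=b$\\ with Eigenbasis Access, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

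\begin{abstract}
Shamir proved that solving a symmetric system $Ax=b$ with condition number $\kappa$ to relative error $\varepsilon$ takes $T=\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products in dimension $n=O(T^2)$, even for randomized algorithms that know the spectrum and see each query in the eigenbasis of $A$. We determine the complexity in this model, including the leading constants: it is $(1+o(1))\min\{\kappa\arccosh(1/\varepsilon),\,2\sqrt n\}$ as $\kappa,n\to\infty$. We also show that if only $b$ and the first $k$ queries are seen in the eigenbasis, then the dimension in the lower bound drops from $O(T^2)$ to $O((k+1)T)$. A matching algorithm shows that this order is optimal for every $k\le T$.
\end{abstract}

\section{Introduction}

We study the number of matrix-vector products needed to find a vector $x$ with
\[
\norm{Ax-b}\le\varepsilon\norm b~,
\]
where $A$ is an $n\times n$ matrix with condition number $\kappa$. Krylov methods use $O(\kappa\log(1/\varepsilon))$ products, and their optimality among deterministic algorithms is classical \cite{NY}. For randomized algorithms, Derezi\'nski, Epperly and Meyer \cite{DEM} proved a lower bound of $(\frac14-o(1))\kappa\log(1/\varepsilon)$, using dimension at least $\kappa^6$. Shamir \cite{Shamir} obtained $T=\Omega(\kappa\log(1/\varepsilon))$ in dimension $CT^2$, for a large constant $C$. His theorem also covers a stronger oracle: writing $A=UDU^\top$, the algorithm knows $D$ and receives $U^\top x$ along with $Ax$. Chen et al.\ \cite{CEMMU} adapted his argument to complex normal matrices. Lower bounds in linear or nearly linear dimension appear in \cite{BHSW,ACF,WF}. They do not have the factor $\log(1/\varepsilon)$, and they reveal neither the spectrum nor the eigenbasis.

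In this note we bring Shamir's theorem to its optimal form. With his oracle there is a sharp threshold at $T=2\sqrt n$. Slightly below it, no algorithm improves on the error of the Chebyshev iteration by more than a factor $1+o(1)$ as $\kappa,T\to\infty$. Just above it, every system can be solved \emph{exactly}. Thus the quadratic dimension is forced by the oracle. We then show that the dimension can be lowered in proportion to the use made of the eigenbasis: if $U^\top x$ is returned for the first $k$ queries only, dimension of order $(k+1)T$ is necessary and sufficient.

Several ingredients are borrowed. We use Shamir's simulation of queries by Gaussian vectors, which develops an idea of Chewi et al.\ \cite{Chewi}, and his way of setting multiplicities by extremal weights. Signed measures whose Fourier transforms vanish on low-rank matrices were used for query lower bounds by Childs \cite{Childs} and Augustino et al.\ \cite{ACF}, and our Lemma~\ref{lem:plain} is of this type. Our algorithm evaluates a block Krylov expansion by Horner's rule, as in \cite{EGGSV,PV}. The proof in \cite{Shamir} needs every eigenspace to have dimension larger than $T$. Our main technical contributions are two ways around this requirement: an exact identity that needs only multiplicity three (Step 3), and a dual certificate that is updated as the algorithm runs (Steps 4 and 5).

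\textbf{AI usage.} This note, including its proofs, was produced by an AI model.

\section{Setup and Main Result}

An instance consists of a vector $b\in\reals^n$ and a matrix $A=UDU^\top$, where $U$ is orthogonal and $D$ is diagonal with entries in $[-\kappa,-1]\cup[1,\kappa]$. The algorithm is given $D$, $b$ and $U^\top b$. It chooses $x_1,\ldots,x_T$ adaptively and outputs $x_T$. For a parameter $k\in\{0,1,\ldots,\infty\}$, the answer to query $t$ is
\[
(Ax_t,\,U^\top x_t)\quad\text{if }t\le k,\qquad\qquad Ax_t\quad\text{if }t>k.
\]
The algorithm may be randomized, and its rules are arbitrary Borel maps. The case $k=\infty$ is the stronger model of \cite{Shamir}, except that $U^\top b$ costs one query there. Let $Q_k(n,\kappa,\varepsilon)$ be the least $T\ge1$ for which some algorithm attains $\norm{Ax_T-b}\le\varepsilon\norm b$ with probability at least $2/3$ on every instance. Define
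\[
\gamma:=\frac12\log\frac{\kappa+1}{\kappa-1}\in\Big[\frac1\kappa,\frac1{\kappa-1}\Big],
\qquad
\rho_T:=\frac1{\cosh(2\lfloor T/2\rfloor\gamma)}~.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $\kappa\ge2$.
\begin{enumerate}
\item[(a)] If $n\ge(2k+3)(2T+6)$, there is a distribution over instances on which every $T$-query algorithm satisfies, for all $\varepsilon>0$,
\[
\Prob\big(\norm{Ax_T-b}\le\varepsilon\norm b\big)\le C\varepsilon\sqrt{1+T/\kappa}\;e^{2\gamma T}.
\]
\item[(b)] For every $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $\delta$, with this property. If $T\ge C_\delta$ and $n\ge(1+\delta)T^2/4$, there is a distribution over instances on which every $T$-query algorithm, even with $k=\infty$, satisfies
\[
\Prob\left(\frac{\norm{Ax_T-b}}{\norm b}\ge\frac{\rho_T}{1+C_\delta\min\{\kappa,T\}^{-1/4}}\right)\ge0.9~.
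\]
\item[(c)] Relative error $\rho_T$ can always be attained with $T$ queries. Error zero can be attained almost surely if $T\ge n$, or if $T\ge j+\lceil n/j\rceil$ for some integer $1\le j\le k$.
\end{enumerate}
Consequently, for all $n$, $k$ and $0<\varepsilon\le c$,
\begin{equation}\label{eq:order}
Q_k(n,\kappa,\varepsilon)=\Theta\left(\min\left\{\kappa\log(1/\varepsilon),~\sqrt n+\frac n{k+1}\right\}\right),
\end{equation}
and for $k\ge\sqrt n$ and $0<\varepsilon\le1/2$,
\begin{equation}\label{eq:sharp}
Q_k(n,\kappa,\varepsilon)=(1+o(1))\min\left\{\frac{\arccosh(1/\varepsilon)}{\gamma},~2\sqrt n\right\},
\end{equation}
where $o(1)$ tends to zero, uniformly in all parameters, as the minimum tends to infinity.
\end{theorem}

The main theorem of \cite{Shamir} follows from (a) with $k=T$, and (b) makes both of its constants optimal. Tracking constants in his proof also gives the right leading constant for $T$ when $n/T^2\to\infty$; part (b) gives it all the way down to the threshold. For $k<\sqrt n$ we determine only the order of $Q_k$. We also do not treat algorithms that place their $k$ eigenbasis queries at arbitrary times, beyond what the case $k=\infty$ implies.

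\textbf{Consequence for strongly convex quadratic optimization.} In our hard distributions $D$ and $\beta:=U^\top b$ are fixed. Hence $f(x)=\frac12\norm{Ax-b}^2$ is a rotation of the single known function $v\mapsto\frac12\norm{Dv-\beta}^2$, whose Hessian has condition number $\chi=\kappa^2$. As in \cite{Shamir}, a value and a gradient of $f$ cost two products. By (a) with $k=0$, a randomized first-order method needs $\Omega(\min\{\sqrt\chi\log(1/\varepsilon),n\})$ calls to reduce $f$ by a factor $\varepsilon^2$, even if it knows $f$ up to a rotation.

\section{Proof of Theorem~\ref{thm:main}}

For both lower bounds we fix $D$ and $\beta$, draw $U$ from the Haar measure, and set $b=U\beta$. By conditioning on its coins, we may assume the algorithm is deterministic. It suffices to build an instance in dimension at most $n$, since we can then pass to $D\oplus I$, $U\oplus I$ and $b\oplus0$. We write $\cK_\ell(g):=\Span\{g,Dg,\ldots,D^{\ell-1}g\}$.

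\subsection{Step 1: Two Facts about Polynomials}

Parametrize $[1,\kappa]$ by $\lambda(\theta)>0$, where
\[
\lambda(\theta)^2:=\cos^2(\theta/2)+\kappa^2\sin^2(\theta/2)=\frac{\kappa^2+1}2-\frac{\kappa^2-1}2\cos\theta~.
\]
Polynomials in $\lambda^2$ are polynomials in $\cos\theta$, and $\lambda=0$ corresponds to $\cos\theta=\cosh(2\gamma)$. The first lemma is an explicit form of the extremal weights used in \cite{Shamir}.

\begin{lemma}\label{lem:witness}
Let $h\ge1$ and $\nu_s:=\lambda(\pi s/h)$ for $0\le s\le h$. There are positive weights $w_0,\ldots,w_h$ summing to $1$ such that every polynomial $p$ of degree at most $2h+1$ satisfies
\begin{equation}\label{eq:witness}
p(0)=\cosh(2h\gamma)\sum_{s=0}^h(-1)^sw_s\,\frac{p(\nu_s)+p(-\nu_s)}2~.
\end{equation}
Moreover, $w_s\le8q/s^2$ for $s\ge1$, where $q:=\max\{1,h/\kappa\}$.
\end{lemma}

\begin{proof}
The even part of $p$ has degree at most $h$ in $\lambda^2$, and the $\nu_s^2$ are the Chebyshev extreme points of $[1,\kappa^2]$. By the barycentric formula \cite[Chapter~5]{Trefethen}, the Lagrange coefficients for evaluation at $0$ are proportional to $(-1)^s\alpha_s/\nu_s^2$, where $\alpha_0=\alpha_h=1/2$ and $\alpha_s=1$ otherwise. Put $Z:=\sum_s\alpha_s/\nu_s^2$ and $w_s:=\alpha_s/(Z\nu_s^2)$. Testing on the polynomial $\cos(h\theta)$ identifies the factor $\cosh(2h\gamma)$.

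There are at least $q$ indices $s\le q$, and each has $\nu_s^2\le1+(\pi\kappa q/2h)^2\le4(\kappa q/h)^2$. Thus $Z\ge h^2/(8\kappa^2q)$. Combining this with $\nu_s\ge\kappa s/h$ gives the bound on $w_s$.
\end{proof}

The second lemma says that a polynomial cannot concentrate on a few points of a fine grid.

\begin{lemma}\label{lem:grid}
Let $p$ be a real polynomial of degree less than $\ell\le N$. For $0\le s\le N$, put $\theta_s:=\pi s/N$ and $f_s:=p(\lambda(\theta_s))^2+p(-\lambda(\theta_s))^2$.
\begin{enumerate}
\item[(i)] For $0<s<N$, we have $f_s\le\frac{\ell+1/\sin\theta_s}{2N}\sum_{s'}f_{s'}$.
\item[(ii)] If $\cB$ is a set of at most $B$ indices and $N\ge2B\ge2$, then $\sum_sf_s\le C_B\sum_{s\notin\cB}f_s$, where $C_B$ depends only on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p(\lambda(\theta))^2+p(-\lambda(\theta))^2$ is an even, nonnegative trigonometric polynomial of degree less than $\ell$. By the Fej\'er--Riesz theorem it equals $|\tau(e^{i\theta})|^2$, for a polynomial $\tau$ of degree less than $\ell$. Let $\norm\tau$ be the Euclidean norm of its coefficients. For any polynomial of degree less than $2N$, the square of this norm is the mean squared modulus over the $2N$-th roots of unity. Hence $N\norm\tau^2\le\sum_sf_s\le2N\norm\tau^2$.

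(i) The two vectors $(e^{\pm ia\theta_s})_{0\le a<\ell}$ have squared norm $\ell$, and their inner product has modulus at most $1/\sin\theta_s$. Therefore $2f_s=|\tau(e^{i\theta_s})|^2+|\tau(e^{-i\theta_s})|^2\le(\ell+1/\sin\theta_s)\norm\tau^2$.

(ii) Let $u:=\lfloor N/2B\rfloor$, so that $8Bu\ge2N$. Multiply $\tau$ by $1-(z/\omega)^u$ for each of the at most $2B$ points $\omega=e^{\pm i\theta_s}$, $s\in\cB$. The product $\tilde\tau$ has degree less than $2N$. Any polynomial $\sigma$ of degree less than $2N$ satisfies
\[
\norm\sigma\le\norm{(1-(z/\omega)^{8Bu})\sigma}\le8B\,\norm{(1-(z/\omega)^u)\sigma}~,
\]
where the second inequality follows by telescoping. Thus $\norm\tau\le(8B)^{2B}\norm{\tilde\tau}$. On the other hand, $\tilde\tau$ vanishes at the points $\omega$, and $|\tilde\tau|\le4^B|\tau|$ on the unit circle. So $N\norm{\tilde\tau}^2\le16^B\sum_{s\notin\cB}f_s$.
\end{proof}

\subsection{Step 2: Each Query Brings One Gaussian Vector}

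The next lemma is \cite[Lemma~4]{Shamir}, stated for a fixed $\beta$ and with the order of events made explicit. Put $v_t:=U^\top x_t$ and $\cL_t:=\Span\{\beta,v_1,Dv_1,\ldots,v_t,Dv_t\}$.

\begin{lemma}\label{lem:fresh}
One can define random vectors $g_t$, for $t\le\min\{k,T\}$, as follows. Let $\cF_t$ be generated by $b$, the first $t$ answers, and $g_1,\ldots,g_t$. Then $g_t$ is standard Gaussian and independent of $\cF_{t-1}$, and almost surely
\begin{equation}\label{eq:span}
v_t\in\Span\{\beta,\,g_1,\ldots,g_t,\,Dv_1,\ldots,Dv_{t-1}\}~.
\end{equation}
Conditioned on $\cF_t$, the restriction $U|_{\cL_t}$ is known, and $U$ is uniform subject to it.
\end{lemma}

\begin{proof}
A Haar matrix conditioned on its restriction to a subspace is a uniform isometry between the orthogonal complements. We may therefore sample $U$ as the algorithm runs, starting with $b=U\beta$. At step $t$, draw a new standard Gaussian $g_t$, and let $x_\perp$ be the component of $x_t$ orthogonal to $U\cL_{t-1}$. If $x_\perp\ne0$, then $U^\top x_\perp$ must be uniform on the sphere of radius $\norm{x_\perp}$ in $\cL_{t-1}^\perp$. We take it to be the rescaled projection of $g_t$ on that subspace. Next we sample $U(Dv_t)$ from its conditional law, using independent randomness. In all cases $v_t\in\cL_{t-1}+\Span\{g_t\}$, and \eqref{eq:span} follows by induction.
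\end{proof}

\subsection{Step 3: Multiplicity Three Suffices, and Proof of Part (a)}

We first handle $k=0$, where the algorithm still knows $D$ and $\beta$ exactly. The idea is to run it on auxiliary matrices in which two copies of one eigenvalue have been moved to zero. On those matrices, the correlation of the residual with the corresponding eigenvector behaves like a low-degree polynomial in the eigenvalue.

\begin{lemma}\label{lem:plain}
Let $D$ have distinct nonzero eigenvalues $\xi_1,\ldots,\xi_R$, each of multiplicity at least three. Let the projection of $\beta$ on the $s$-th eigenspace have norm $\beta_s>0$. Suppose that $\sum_sc_sp(\xi_s)=p(0)$ for all polynomials $p$ of degree at most $2P+2$, with real $c_s$. Then every algorithm with $P$ queries and $k=0$ satisfies
\[
\Prob\big(\norm{Ax_P-b}\le\varepsilon\big)\le\varepsilon\sum_s\frac{|c_s|}{\beta_s}~.
\]
\end{lemma}

\begin{proof}
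After changing the eigenbasis, we may assume $De_s=\xi_se_s$ for $s\le R$ and $\beta=\sum_s\beta_se_s$. We condition on $b$ throughout. Obtain $D_s$ from $D$ by setting to zero two diagonal entries equal to $\xi_s$, other than the $s$-th entry. Let $\E_s$ denote expectation when the same algorithm is run against $A=UD_sU^\top$. In that experiment $u_s:=Ue_s$ satisfies $Au_s=\xi_su_s$ and $u_s^\top b=\beta_s$. We claim that every bounded Borel function $\psi$ of the answers satisfies
\begin{equation}\label{eq:identity}
\sum_sc_s\,\E_s[\psi]=\E[\psi]
\qquad\text{and}\qquad
\sum_s\frac{c_s\xi_s}{\beta_s}\,\E_s[\psi\,u_s]=0~.
\end{equation}

To deduce the lemma, let $\psi$ be the indicator that $\norm{Ax_P-b}\le\varepsilon$ and $\norm{x_P}\le\norm{D^{-1}}(\norm b+\varepsilon)$. For the true matrix, the second condition follows from the first. Apply the first identity to $\psi$, and the second to $\psi$ times each coordinate of $x_P$. This gives
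\[
\E[\psi]=\sum_s\frac{c_s}{\beta_s}\,\E_s\big[\psi\,u_s^\top(b-Ax_P)\big]\le\varepsilon\sum_s\frac{|c_s|}{\beta_s}~.
\]
We prove \eqref{eq:identity} in three stages.

\emph{A Gaussian computation.} Let $Y:=[\beta,G]$, where $G$ has $d:=2P+1$ independent standard Gaussian columns, and let $y_j^\top$ be the rows of $Y$. The characteristic function of $(Y^\top Y,Y^\top DY)$, at a pair of real symmetric matrices $(Z_0,Z_1)$, is
\[
\varphi=\prod_j\E\exp\big(i\,y_j^\top(Z_0+D_{jj}Z_1)y_j\big).
\]
Let $V(z)$ be the lower right $d\times d$ block of $Z_0+zZ_1$, and let $a(z)$ consist of the last $d$ entries of its first column. Define
\[
F(z):=\det(I-2iV(z)),\qquad
H(z):=\begin{pmatrix}F(z)\\2i\operatorname{adj}(I-2iV(z))\,a(z)\end{pmatrix}.
\]
Both are polynomials of degree at most $d$, and $F$ has no real zeros. Two rows with eigenvalue $z$ and first entry zero together contribute $1/F(z)$ to $\varphi$. Replacing $D$ by $D_s$ therefore turns $\varphi$ into $\varphi F(\xi_s)/F(0)$.

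Now write $y_s=(\beta_s,g)$ and $\Omega:=\exp(i\,y_s^\top(Z_0+\xi_sZ_1)y_s)$. Gaussian integration by parts gives $(I-2iV(\xi_s))\E[g\Omega]=2i\beta_sa(\xi_s)\E[\Omega]$, that is,
\[
\E[y_s\Omega]/\beta_s=\E[\Omega]\,H(\xi_s)/F(\xi_s)~.
\]
So under $D_s$, the characteristic function weighted by $y_s/\beta_s$ equals $\varphi H(\xi_s)/F(0)$. By assumption, $\sum_sc_sF(\xi_s)=F(0)$ and $\sum_sc_s\xi_sH(\xi_s)=0$. By uniqueness of Fourier transforms, \eqref{eq:identity} holds with $y_s$ in place of $u_s$, for all bounded Borel functions of $(Y^\top Y,Y^\top DY)$, where $D_s$ replaces $D$ under $\E_s$.

\emph{Fixed queries.} Fix matrices $X,\Xi$ with $P$ columns each, and a vector $w$. Choose $W$ with $d+1$ orthonormal columns, the first being $b/\norm b$, whose range contains $w$ and the columns of $X$ and $\Xi$. There is room for this, since the assumption on the $c_s$ forces $R>2P+2$. The matrix $U^\top W$ has the law of the Gram--Schmidt orthonormalization $Y\Gamma$ of $Y$, where $\Gamma$ is a function of $Y^\top Y$. Under this identification,
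\[
W^\top AW=\Gamma^\top Y^\top DY\Gamma
\qquad\text{and}\qquad
W^\top u_s=\Gamma^\top y_s~,
\]
again with $D_s$ in place of $D$ under $\E_s$. The function $\psi=\exp(i\tr(\Xi^\top AX))$ depends only on $W^\top AW$. The first stage thus gives the first identity for this $\psi$, and the inner product of the second identity with $w$. (For the latter, truncate $\Gamma$ and use dominated convergence, noting that $\norm{\Gamma^\top y_s}\le1$.) Since $w$ and $\Xi$ are arbitrary, \eqref{eq:identity} holds for all bounded Borel functions of $AX$.

\emph{Adaptive queries.} Suppose first that all queries lie in a fixed countable set. For each possible sequence $X$, the event that the algorithm asks exactly $X$ is determined by $AX$. We multiply $\psi$ by its indicator, apply the second stage, and sum over $X$.

Next suppose that $\psi$ and the query rules are continuous functions of the answers. Round the queries to a grid, and let the mesh tend to zero. For each $A$ the answers converge to the unrounded ones, so \eqref{eq:identity} passes to the limit.

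Finally, take Borel rules and $\eta>0$. Apply the theorems of Lusin and Tietze to the sum of the $R+1$ laws of the answers. They provide continuous rules, and a continuous $\psi$ with the same bound, which agree with the original ones along the original run outside an event of probability $\eta$ in each experiment. Outside this event the two runs coincide. Letting $\eta\to0$ proves \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of part (a)]
We may assume $k\le T$. Put $P:=T+1$ and $h:=T+2$. Let $\xi_s$ and $c_s$ be the $2T+6$ nodes and coefficients in \eqref{eq:witness}, and give each node multiplicity $2k+3$. Let $\beta$ be a unit vector whose squared projections $\beta_s^2$ are proportional to $|c_s|^{2/3}$. H\"older's inequality for $s\le\lceil q\rceil$, and the bound $w_s\le8q/s^2$ for larger $s$, give $\sum_sw_s^{2/3}=O(q^{1/3})$. Hence
\begin{equation}\label{eq:cost}
\sum_s\frac{|c_s|}{\beta_s}=\Big(\sum_s|c_s|^{2/3}\Big)^{3/2}
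=O\big(\sqrt q\cosh(2h\gamma)\big)=O\big(\sqrt{1+T/\kappa}\;e^{2\gamma T}\big).
\end{equation}

Apply Lemma~\ref{lem:fresh} to the first $k$ queries. Let $\cI$ be the smallest $D$-invariant subspace containing $g_1,\ldots,g_k$. It meets each eigenspace in a uniformly random $k$-dimensional subspace, so $D':=D|_{\cI^\perp}$ has multiplicities $k+3$. Let $\beta'$ be the projection of $\beta$ on $\cI^\perp$. Each ratio $(\beta'_s/\beta_s)^2$ has the law $\mathrm{Beta}(\frac{k+3}2,\frac k2)$, or equals $1$ if $k=0$. Thus
\begin{equation}\label{eq:beta}
\E\big[(\beta_s/\beta_s')^2\big]=\frac{2k+1}{k+1}\le2~.
\end{equation}

By \eqref{eq:span}, $\cL_k\subseteq\cI\oplus\cK_{k+1}(\beta')$. Condition on $\cF_k$ and on the restriction of $U$ to this larger subspace. Then $A$ is known on $U\cI$, so the remaining $T-k$ queries amount to queries to the system on $(U\cI)^\perp$, which is a rotation of $(D',\beta')$. The residual of the full system is at least that of this subsystem. Its rotation is uniform subject to prescribed values on $\cK_{k+1}(\beta')$.

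An algorithm facing a Haar rotation of $(D',\beta')$ can reproduce this situation with ordinary products alone. It spends $k$ products to learn the rotation on $\cK_{k+1}(\beta')$, and changes coordinates so that these values become the prescribed ones. It then makes the remaining $T-k$ queries, and one more for the output. By Lemma~\ref{lem:plain}, the conditional success probability is therefore at most $\varepsilon\sum_s|c_s|/\beta_s'$. Taking expectations and using \eqref{eq:beta} and \eqref{eq:cost} proves (a).
\end{proof}

\subsection{Step 4: Random Krylov Spaces Leave Room Everywhere}

We turn to (b). After $t$ queries there are $t$ Gaussian vectors, and time for about $T-t$ more multiplications. We will see that the vectors still within reach lie in a subspace of dimension $t(T-t)+O(T)\le T^2/4+O(T)$. In this step we construct $D$, and show that such a subspace leaves room throughout the spectrum.

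From now on $T$ is large in terms of $\delta$, and implicit constants may depend on $\delta$, but not on $\kappa$. An event is \emph{overwhelming} if it fails with probability $O_r(T^{-r})$ for every fixed $r$.

Let $h:=\lfloor T/2\rfloor$, $N:=3h\ge T+2$ and $\theta_s:=\pi s/N$. Take $w_0,\ldots,w_h$ from Lemma~\ref{lem:witness}, and put $\mu:=\lceil(1+\delta/2)T^2/(8N)\rceil\ge T/12$. For $0\le s\le N$, the matrix $D$ has each of the eigenvalues $\pm\lambda(\theta_s)$ with multiplicity
\[
m_s:=\mu+\lceil T^{5/4}\rceil\,\mathbf 1\{\sin\theta_s<T^{-1/2}\}+\lceil\delta T^2w_{s/3}/32\rceil\,\mathbf 1\{3\mid s\}~.
\]
Its dimension is $(1+3\delta/4)T^2/4+O(T^{7/4})\le(1+\delta)T^2/4$.

For $\ell\le T+2$, let the columns of $\Phi_\ell$ be an orthonormal basis of $\{(p(D_{jj}))_j:\deg p<\ell\}$, and let $\phi_j^\top$ be its rows. Then $\norm{\phi_j}^2=\max_pp(D_{jj})^2/\sum_ip(D_{ii})^2$. If $D_{jj}=\pm\lambda(\theta_s)$, it follows that
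\begin{equation}\label{eq:rows}
\norm{\phi_j}^2\le1/m_s\le12/T~.
\end{equation}
Using this when $\sin\theta_s<T^{-1/2}$, and Lemma~\ref{lem:grid}(i) otherwise, we also get
\begin{equation}\label{eq:leverage}
\norm{\phi_j}^2\le L_\ell:=\max\left\{\frac{\ell+\sqrt T}{2N\mu},\,T^{-5/4}\right\},
\qquad
(T+2-\ell)L_\ell\le\frac{1+o(1)}{1+\delta/2}\le1-\frac\delta4~.
\end{equation}
For a standard Gaussian $g$, the matrix $X:=\diag(g)\Phi_\ell$ has range $\cK_\ell(g)$. For a fixed vector $u$, the vector $X^\top u$ is a centered Gaussian with
\begin{equation}\label{eq:variance}
\E\norm{X^\top u}^2=\sum_ju_j^2\norm{\phi_j}^2~.
\end{equation}

\begin{lemma}\label{lem:concentration}
For any fixed orthogonal projection $\Pi$, the event
$\norm{X^\top\Pi X-\sum_j\Pi_{jj}\phi_j\phi_j^\top}\le T^{-1/4}$ is overwhelming, uniformly in $\Pi$ and $\ell$.
\end{lemma}

\begin{proof}
The sum is $\E[X^\top\Pi X]$. Let $X'=\diag(g')\Phi_\ell$ be an independent copy of $X$. The pair $X_\pm:=(X\pm X')/\sqrt2$ has the law of $(X,X')$, and $X^\top\Pi X-X'^\top\Pi X'=X_+^\top\Pi X_-+X_-^\top\Pi X_+$. By Jensen's inequality, the $L^r$ norm of the deviation is at most twice that of $\norm{X^\top\Pi X'}$.

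Given $X'$, we have $X^\top\Pi X'=\sum_jg(j)B_j$, where $g(j)$ are the coordinates of $g$ and $B_j:=\phi_j(X'^\top\Pi e_j)^\top$. By \cite[Theorem~1.5]{Tropp}, such a Gaussian series of $\ell\times\ell$ matrices has norm at least $x$ with probability at most $2\ell e^{-x^2/(2\sigma^2)}$, where
\[
\sigma^2:=\max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|,\Big\|\sum_jB_j^\top B_j\Big\|\Big\}
\le\max\Big\{\max_j\norm{X'^\top\Pi e_j}^2,\ \frac{12}T\norm{g'}_\infty^2\Big\}.
\]
By \eqref{eq:rows}, \eqref{eq:variance} and Gaussian tail bounds, $\sigma^2$ has $L^r$ norm $O_r(T^{-1}\log T)$. So the deviation has $L^r$ norm $O_r(T^{-1/2}\log T)$ for every $r$, and Markov's inequality applies.
\end{proof}

Let $g_1,\ldots,g_T$ be independent standard Gaussians, and define
\[
\cR_t:=\cK_{T+2-t}(g_1)+\cdots+\cK_{T+2-t}(g_t),\qquad\cR_0:=\{0\}.
\]

\begin{lemma}\label{lem:diagonal}
The following event is overwhelming: for every $t<T$, all diagonal entries of the orthogonal projection on $\cR_t^\perp$ are at least $\delta/10$.
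\end{lemma}

\begin{proof}
Fix $t$, and put $\ell:=T+2-t$, $L:=L_\ell$ and $\eta:=\delta/8$. For $0\le i\le t$ define $a_i:=1-iL/(1-\eta)$, which is at least $\eta$ by \eqref{eq:leverage}. Let $X_i:=\diag(g_i)\Phi_\ell$, and let $\Pi_i$ project on the orthogonal complement of the ranges of $X_1,\ldots,X_i$. Put
\[
M_i:=X_i^\top\Pi_{i-1}X_i,\qquad
\zeta_{ij}:=\norm{X_i^\top\Pi_{i-1}e_j}^2/\norm{\Pi_{i-1}e_j}^2\qquad(\text{with }0/0:=0).
\]
If $M_i$ is invertible, then $\Pi_i=\Pi_{i-1}-\Pi_{i-1}X_iM_i^{-1}X_i^\top\Pi_{i-1}$, and hence
\begin{equation}\label{eq:decay}
(\Pi_i)_{jj}\ge(\Pi_{i-1})_{jj}\big(1-\zeta_{ij}/\lambda_{\min}(M_i)\big).
\end{equation}

Given $g_1,\ldots,g_{i-1}$, the variable $\zeta_{ij}$ is the squared norm of a centered Gaussian vector, with mean at most $L=O(1/T)$. Its $L^r$ norms are thus $O_r(1/T)$. By Burkholder's inequality, a martingale with at most $T$ increments of this size has $L^r$ norm $O_r(T^{-1/2})$. Together with Lemma~\ref{lem:concentration} and a union bound, this shows that the following event is overwhelming: for all $i\le t$ and all $j$,
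\[
\zeta_{ij}\le T^{-1/2},\qquad
\sum_{i'\le i}\frac{\zeta_{i'j}-L}{a_{i'-1}}\le T^{-1/4},\qquad
\lambda_{\min}(M_i)\ge\min_{j'}(\Pi_{i-1})_{j'j'}-T^{-1/4}.
\]

On this event we show by induction that $(\Pi_i)_{jj}\ge(1-\eta/4)a_i$ for all $j$. This is clear for $i=0$. If it holds before step $i$, then $\lambda_{\min}(M_{i'})\ge(1-\eta/2)a_{i'-1}$ for all $i'\le i$. Since the $\zeta_{i'j}$ are small, \eqref{eq:decay} yields
\[
\log(\Pi_i)_{jj}\ge-\sum_{i'\le i}\frac{\zeta_{i'j}}{(1-\eta)a_{i'-1}}
\ge-\sum_{i'\le i}\frac{a_{i'-1}-a_{i'}}{a_{i'-1}}-2T^{-1/4}
\ge\log a_i-2T^{-1/4}.
\]
This completes the induction. Finally, $(1-\eta/4)\eta\ge\delta/10$, and we take a union bound over $t$.
\end{proof}

An arbitrary subspace of dimension $O(T)$ can fill only a bounded number of eigenspaces. The next lemma shows that this does little harm.

\begin{lemma}\label{lem:robust}
There is $c_\delta>0$ such that the following holds on the event of Lemma~\ref{lem:diagonal}. If $t<T$ and $\Pi$ projects on $(\cR_t+\mathcal E)^\perp$, where $\dim\mathcal E\le2T$, then the rows of $\Phi_{T+2}$ satisfy $\sum_j\Pi_{jj}\phi_j\phi_j^\top\succeq2c_\delta I$.
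\end{lemma}

\begin{proof}
We have $\Pi_{jj}\ge\delta/10-\Pi'_{jj}$, where $\Pi'$ is an orthogonal projection of rank at most $2T$. Call $s$ bad if the sum of $\Pi'_{jj}$ over the coordinates with $D_{jj}=\pm\lambda(\theta_s)$ exceeds $\delta m_s/20$, and good otherwise. Then $\sum_{s\text{ bad}}m_s\le40T/\delta\le B\mu$, where $B:=\lceil480/\delta\rceil$. In particular there are at most $B$ bad indices.

Let $\deg p<T+2$, and define $f_s$ as in Lemma~\ref{lem:grid}. Part (ii) of that lemma gives
\[
\sum_{s\text{ bad}}m_sf_s\le B\mu\sum_sf_s\le BC_B\sum_{s\text{ good}}m_sf_s~.
\]
Therefore
\[
\sum_j\Pi_{jj}\,p(D_{jj})^2\ge\frac\delta{20}\sum_{s\text{ good}}m_sf_s\ge\frac{\delta}{20(1+BC_B)}\sum_jp(D_{jj})^2~.\qedhere
\]
\end{proof}

\subsection{Step 5: An Evolving Certificate, and Proof of Part (b)}

We will construct a short vector $y$ with $y^\top\beta=1$ and $y^\top Dv_T=0$. Any such vector certifies that
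\begin{equation}\label{eq:certificate}
\norm{Ax_T-b}=\norm{Dv_T-\beta}\ge1/\norm y~.
\end{equation}

The nodes $\pm\nu_s=\pm\lambda(\theta_{3s})$ of Lemma~\ref{lem:witness} are eigenvalues of $D$. Choose one coordinate for each. On these coordinates let $\beta$ equal $\sqrt{w_s/2}$ and let $y_0$ equal $(-1)^s\sqrt{w_s/2}/\rho_T$. Both vectors vanish elsewhere. Then $\norm\beta=1$, $\norm{y_0}=1/\rho_T$, and by \eqref{eq:witness}, $y_0^\top p(D)\beta=p(0)$ whenever $\deg p\le T$.

Take $g_t$ and $\cF_t$ from Lemma~\ref{lem:fresh}, with $k=\infty$. For $0\le t\le T$, define the $\cF_t$-measurable subspace
\[
\cN_t:=D\cK_T(\beta)+\cR_t+D^{T+1-t}\Span\{v_1,\ldots,v_t\}~.
\]
Then $y_0\perp\cN_0$ and $Dv_T\in\cN_T$. Moreover, for $t\ge1$,
\begin{equation}\label{eq:nested}
\cN_t\subseteq\cN_{t-1}+\cK_{T+2}(g_t)~.
\end{equation}
This is clear for the first two summands of $\cN_t$. For the third, let $s\le t$. By \eqref{eq:span}, $D^{T+1-t}v_s$ is a combination of $D^{T+1-t}\beta\in D\cK_T(\beta)$, of vectors $D^{T+1-t}g_i\in\cR_t$ with $i\le t$, and of vectors $D^{T+2-t}v_i\in\cN_{t-1}$ with $i<t$.

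Now let $\Pi_t$ project on $(\cN_{t-1}+\Span\{\beta\})^\perp$, and put $X_t:=\diag(g_t)\Phi_{T+2}$ and $M_t:=X_t^\top\Pi_tX_t$. Note that $\Pi_t$ is $\cF_{t-1}$-measurable, and that its kernel is $\cR_{t-1}$ plus a subspace of dimension at most $2T$. By Lemmas~\ref{lem:concentration}--\ref{lem:robust}, the event that $M_t\succeq c_\delta I$ for all $t$ is overwhelming. Define
\[
y_t:=y_{t-1}-\Pi_tX_tM_t^{-1}X_t^\top y_{t-1}\quad\text{if }M_t\succeq c_\delta I,
\qquad y_t:=y_{t-1}\quad\text{otherwise.}
\]
The correction is orthogonal to $\cN_{t-1}$ and to $\beta$, and it makes $X_t^\top y_t=0$. On the overwhelming event, \eqref{eq:nested} and induction thus give $y_t\perp\cN_t$ and $y_t^\top\beta=1$. So \eqref{eq:certificate} holds with $y=y_T$.

It remains to bound $z_t:=y_t-y_0$. Write $X_t^\top y_{t-1}=a+a'$, where
\[
a:=X_t^\top\Pi_tz_{t-1},\qquad a':=X_t^\top\big(y_0+(I-\Pi_t)z_{t-1}\big).
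\]
If a correction is made, then
\[
\norm{z_t}^2-\norm{z_{t-1}}^2=-2a^\top M_t^{-1}(a+a')+(a+a')^\top M_t^{-1}(a+a')=a'^\top M_t^{-1}a'-a^\top M_t^{-1}a~.
\]
Whether or not one is made, $\norm{z_t}^2\le\norm{z_{t-1}}^2+\norm{a'}^2/c_\delta$. Conditioning on $\cF_{t-1}$ and using \eqref{eq:variance} and \eqref{eq:rows}, we obtain
\[
\E\norm{z_t}^2\le\Big(1+\frac{24}{c_\delta T}\Big)\E\norm{z_{t-1}}^2+\frac2{c_\delta\rho_T^2}\sum_{s=0}^h\frac{w_s}{m_{3s}}~.
\]
We iterate this from $z_0=0$ and use $m_{3s}\ge\max\{T/12,\,\delta T^2w_s/32\}$, to get
\[
\rho_T^2\,\E\norm{z_T}^2=O\Big(\sum_{s=0}^h\min\{w_s,1/T\}\Big)=O\big(\sqrt{q/T}\big)=O\big(\min\{\kappa,T\}^{-1/2}\big).
\]
In the middle step we split the sum at $s=\lceil\sqrt{qT}\rceil$ and used $w_s\le8q/s^2$. By Markov's inequality, $\norm{y_T}\le(1+C_\delta\min\{\kappa,T\}^{-1/4})/\rho_T$ with probability at least $0.95$. Intersecting with the overwhelming event and applying \eqref{eq:certificate} proves (b). \qed

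\subsection{Step 6: The Matching Algorithm and Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (c)]
For any polynomial $p$ of degree at most $T$ with $p(0)=1$, a vector with residual $p(A)b$ can be formed with $T-1$ products and submitted as $x_T$. The polynomial $p(\lambda(\theta))=\rho_T\cos(\lfloor T/2\rfloor\theta)$ gives relative error at most $\rho_T$. If $T\ge n$, we can instead let $p$ vanish on the spectrum.

Now let $1\le j\le k$ and $\ell:=\lceil n/j\rceil$. Query independent standard Gaussian vectors $x_1,\ldots,x_j$. We claim that almost surely
\begin{equation}\label{eq:horner}
A^{-1}b=\sum_{i=0}^{\ell-1}A^iz_i\qquad\text{for some }z_i\in\Span\{b,x_1,\ldots,x_j\}.
\end{equation}
After multiplication by $U^\top$, this is a linear system for the coefficients of the $z_i$ which involves only $D$, $U^\top b$ and $U^\top x_1,\ldots,U^\top x_j$. The algorithm knows all of these, so it can find the $z_i$ without queries. It then evaluates $z_0+A(z_1+A(z_2+\cdots))$ with $\ell-1$ products and submits the result, for a total of $j+\ell$ queries.

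To prove \eqref{eq:horner}, call an eigenvalue heavy if its multiplicity exceeds $j$. Suppose there are $r$ heavy eigenvalues, and let $\sigma$ be the monic polynomial of degree $r$ vanishing on them. Let $\mathcal E$ be the sum of the other eigenspaces, and put $\ell':=\lceil\dim\mathcal E/j\rceil\le\ell-r$. Interpolating $1/\lambda$ at the heavy eigenvalues gives a polynomial $p$ of degree less than $r$ with $A^{-1}b-p(A)b\in\mathcal E$. So it suffices that the vectors
\[
A^i\sigma(A)x_a\in\mathcal E\qquad(0\le i<\ell',\ 1\le a\le j)
\]
span $\mathcal E$. This holds whenever a suitable minor, which is a polynomial in $x_1,\ldots,x_j$, is nonzero. It therefore holds almost surely if it holds for one choice of these vectors. Sort an eigenbasis of $\mathcal E$ by eigenvalue and deal it cyclically into $j$ groups. Each group has at most $\ell'$ vectors, with distinct eigenvalues. Taking $x_a$ to be the sum of the $a$-th group works, because Vandermonde matrices are invertible.
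\end{proof}

It remains to deduce the two formulas. Put $a:=\arccosh(1/\varepsilon)$. Part (c) gives $Q_k\le a/\gamma+2$ and $Q_k\le n$. For $k\ge1$ it also gives $Q_k\le j+\lceil n/j\rceil$ with $j=\min\{k,\lceil\sqrt n\rceil\}$. These imply the upper bounds in \eqref{eq:order} and \eqref{eq:sharp}.

For the lower bound in \eqref{eq:order}, let $T:=Q_k$ and $k':=\min\{k,T\}$. If $n\ge(2k'+3)(2T+6)$, then (a) gives $2/3\le C\varepsilon e^{3\gamma T}$, so $T=\Omega(\kappa\log(1/\varepsilon))$ for small enough $\varepsilon$. Otherwise $n<24(k'+1)T$, which implies both $T>n/(24(k+1))$ and $T>\sqrt{n/48}$.

For the lower bound in \eqref{eq:sharp}, fix $\delta\in(0,1)$ and let $T:=\lfloor(1-\delta)\min\{a/\gamma,2\sqrt n\}\rfloor$. Then $n\ge(1+\delta)T^2/4$, and
\[
\frac{\rho_T}{\varepsilon}\ge\frac{\cosh a}{\cosh((1-\delta)a)}\ge\cosh(\delta a)\ge1+\frac{\delta^2a^2}2~.
\]
Since $a\ge\max\{1,T/\kappa\}$, we have $C_\delta\min\{\kappa,T\}^{-1/4}\le C_\delta(a/T)^{1/4}<\delta^2a^2/2$ once $T$ is large in terms of $\delta$ alone. By (b), every algorithm with at most $T$ queries then fails with probability at least $0.9$ on the hard distribution. Thus $Q_k>T$, and since $\delta$ is arbitrary, Theorem~\ref{thm:main} follows. \qed

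\end{document}
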